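# Interactive Distributed Detection with Many Hypotheses: The Communication Cost of Centralized Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many bits a fixed number $K\ge2$ of sensors with conditionally independent observations must exchange to test $M$ simple hypotheses as well as a centralized detector. The cost is taken in the worst case over known observation models, and the sensors may interact over many rounds with memory. With variable length messages, the centralized maximum a posteriori decision can be reproduced with probability one using $O(M^{1-1/K})$ bits on average, and this order is optimal. With a fixed bit budget, coming within $\delta\le1/4$ of the minimum error probability takes $\Theta\big(M^{1-1/K}\log^{1/K}(1/\delta)+\log(1/\delta)\big)$ bits. For two sensors and $\delta\le1/32$, one-way tandem fusion takes $\Theta(M\log(1/\delta))$ bits. Thus for two sensors and $2^{-M}\le\delta\le1/32$, interaction reduces the worst-case cost to its square root.

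## I. Introduction

In a tandem fusion network, a sensor Y compresses its observation and sends the result to a fusion center (FC) X, which decides using that message and its own observation. For conditionally independent observations, the structure of the optimal rules is classical [1], [2]. Akofor and Chen [3] let the FC speak to the sensor first; see also [4]. For two hypotheses they found that this interaction can improve a fixed sample size test, but leaves the Stein exponent of sample-by-sample processing unchanged. Error exponents under other forms of feedback and interaction were studied in [5], [6].

This paper asks how large the fixed sample size benefit of interaction is. We measure it by the number of bits needed to match the centralized detector, as a function of the number $M$ of hypotheses. The natural scheme sends all $M$ likelihoods. Its cost is at least linear in $M$, and for continuous observations it generally loses some performance at every finite precision. Sublinear schemes are known for particular models, such as sparse Gaussian means [7]. We consider arbitrary conditionally independent models with a fixed number $K$ of sensors, and ask how many bits are needed

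1. on average, to reproduce the centralized decision exactly;
2. under a fixed budget, to come within $\delta$ of the centralized error probability.

We answer both questions up to factors that depend only on $K$. In the worst case over models, the first cost is $\Theta(M^{1-1/K})$. With $t=\log(1/\delta)\ge2$, the second is $\Theta(M^{1-1/K}t^{1/K}+t)$. Neither depends on the dimension of the observations. For two sensors and $t\ge5$, the resulting $\Theta(\sqrt{Mt}+t)$ should be compared with $\Theta(Mt)$ for one-way fusion.

The closest earlier work concerns testing whether subsets of an $M$-element set are disjoint. Under product distributions and with bounded error, Babai, Frankl and Simon [8] showed that two parties need about $\sqrt M$ bits. Bottesch, Gavinsky and Klauck [9] removed a logarithmic factor, and Hunter, Milojević, Sudakov and Tomon [10] sharpened the dependence on the error. Dershowitz, Oshman and Roth [11] found the order $M^{1-1/K}$, up to logarithms, for $K$ parties. Our main hard instance comes from this literature, and we analyze it by the method of [12].

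The main contribution here is achievability, where detection differs from disjointness in three ways. The likelihoods are arbitrary real numbers. Their product must be maximized without error. And the observations are dependent as long as the hypothesis is unknown. For two sensors their mutual information can reach $\log M$. At that level of dependence, even disjointness with constant error can cost $\Theta(\sqrt{M\log M})$ bits [9], so the mixture structure has to be used.

Section II develops a search procedure on which the main protocols rest. Section III treats variable length messages. Section IV treats fixed budgets and compares one-way with interactive fusion. Section V gives extensions, and Section VI concludes.

**Notation:** *We write $[M]=\{1,\dots,M\}$ with $M\ge2$, and $L=\lceil\log 3M\rceil$. Logarithms are to base two. Constants, including those in $O$, $\Omega$ and $\Theta$, depend only on $K$. In particular, any power of $L$ whose exponent depends only on $K$ is $O(M^{1/4})$. Densities are taken with respect to fixed dominating measures on standard Borel spaces.*

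## II. The underlying search procedure

Sensor $k$ observes $x_k$, and the hypotheses are
$$
H_h:\quad x=(x_1,\dots,x_K)\sim p_h(x)=\prod_{k=1}^K p_{k,h}(x_k),\qquad h\in[M].
$$
The true index $H$ has prior $\pi$, with zero entries allowed, so that $x$ has density $p=\sum_h\pi_hp_h$. The prior and the densities form the *model*, which all sensors know. The centralized maximum a posteriori (MAP) decision is the least maximizer of $\pi_hp_h(x)$.

In a *protocol*, the sensors broadcast bits and may use public and private coins. The *history* consists of the bits sent and the public coins used so far. It determines who speaks next and when to stop. Each bit depends on the history and on the speaker's observation and private coins. At the end sensor 1, the FC, makes a decision $w$. The *cost* is the total number of bits sent, and computation is free. The *excess error* is $P(w\ne H)$ minus the MAP error probability.

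Given the public coins, the event that a particular bit string is sent is an intersection of $K$ events, one for each sensor. This is the *rectangle property*. It implies that independent observations remain independent conditionally on the history.

We begin with two elementary tools. The first uses a dyadic decomposition, as in [13].

**Lemma II.1.** *Let sensor $k$ hold $z_k\ge0$, where $z_1,\dots,z_K$ are independent with known laws. Let $A$ be the event $\{\prod_kz_k>\gamma\}$ or the event $\{\prod_kz_k\ge\gamma\}$.*

*(a) Using a private coin, each sensor can compute a uniform variable $u_k\in(0,1)$ such that the $u_k$ are independent and $\prod_ku_k\le P(A)$ almost surely on $A$.*

*(b) The sensors can decide whether $A$ holds, almost surely correctly, at expected cost at most $K(\log K+3)$.*

*Proof.* The randomized probability integral transform gives a uniform $u_k$ with $z_k=\varphi_k(u_k)$ almost surely, where $\varphi_k\ge0$ is nonincreasing. Thus $A$ coincides almost surely with $\{u\in D\}$, where $D\subset(0,1)^K$ is a known set that is closed under decreasing coordinates. If $u\in D$, the box $\prod_k(0,u_k]$ lies in $D$. This proves (a).

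For (b), the sensors reveal one binary digit each per round. They stop when the open dyadic cube containing $u$ lies in $D$ or in its complement. The cubes of side $2^{-j}$ fall into at most $K2^{j(K-1)}$ chains in the direction $(1,\dots,1)$. By monotonicity, at most one cube of each chain meets both $D$ and its complement. The expected number of rounds is therefore at most $\sum_{j\ge0}\min(1,K2^{-j})\le\log K+3$. ∎

The second tool adapts the random filtering idea of Håstad and Wigderson [14] to sets of unequal sizes.

**Lemma II.2.** *Let sensor $k$ hold $S_k\subset[M]$, and let $I=\bigcap_kS_k$. Fix a sensor $k_0$ and an integer $\ell\ge0$. There is a protocol that always reveals $I$ to all sensors, and whose expected cost on every input is*
$$
O\Big((\ell+1)|S_{k_0}|+2^{-\ell}\sum_k|S_k|+(\ell+L)L\,(1+|I|)\Big).
$$

*Proof.* See Appendix A. ∎

The next proposition finds the indices at which a product of locally held numbers is large.

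**Proposition II.1.** *Let sensor $k$ hold random numbers $a_{k,h}\in[0,3M]$, $h\in[M]$, with an arbitrary joint law. Suppose that*
$$
E\,\big|\{h:a_{k,h}\ge b\}\big|\le R/b\qquad\text{for all }k\text{ and all }b>0. \tag{1}
$$
*There is a protocol, not depending on the law or on $R$, that reveals a set $G$ satisfying*
$$
\Big\{h:\prod_ka_{k,h}\ge1\Big\}\subset G\subset\Big\{h:\prod_ka_{k,h}>2^{-K}\Big\} \tag{2}
$$
*at expected cost $O\big(R+L^{K+1}(1+E|G|)\big)$.*

*Proof.* Consider the integer vectors $j=(j_1,\dots,j_K)$ with $\sum_kj_k=0$ and $\max_kj_k\le L$. Put
$$
S_k(j)=\{h:a_{k,h}>2^{j_k-1}\},\qquad G=\bigcup_j\bigcap_kS_k(j).
$$
The second inclusion in (2) is immediate. If $\prod_ka_{k,h}\ge1$, the integers $\lceil\log a_{k,h}\rceil$ are at most $L$ and have a nonnegative sum. Lowering them until the sum is zero gives a vector $j$ with $h\in\bigcap_kS_k(j)$. This proves the first inclusion.

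For each $j$ let $J=\max_kj_k\ge0$, so that every $j_k\ge-(K-1)J$. Compute $\bigcap_kS_k(j)$ by Lemma II.2, with $\ell=KJ$ and with $k_0$ chosen so that $j_{k_0}=J$. By (1),
$$
E|S_{k_0}(j)|\le2R\,2^{-J},\qquad 2^{-\ell}E|S_k(j)|\le2R\,2^{-J}.
$$
The expected cost for this $j$ is thus $O\big((J+1)2^{-J}R+L^2(1+E|G|)\big)$. There are at most $(KJ+1)^{K-1}$ vectors with maximum $J$, and $O(L^{K-1})$ vectors in all. Since $\sum_J(J+1)^K2^{-J}$ converges, summing proves the claim. ∎

**Remark.**

1) Naming an index costs about $L$ bits, so exchanging lists of candidates would cost about $RL$. The procedure names little more than the indices that survive. This is why no logarithm of $M$ appears in the main theorems.

## III. The variable length test

We consider *product scores*
$$
f_h(x)=\prod_kf_{k,h}(x_k),\qquad 0\le f_{k,h}<\infty,
$$
and write $d(x)$ for their least maximizer. The MAP decision is the case $f_h=\pi_hp_h$. We first compute $d(x)$ for independent observations, and then reduce the detection model to that case.

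### A. Independent observations

The protocol processes the hypotheses in random order, so that few of them beat the current best. This device is familiar from randomized linear programming [15].

**Proposition III.1.** *If $x_1,\dots,x_K$ are independent with known laws, then all sensors can learn $d(x)$ almost surely at expected cost $O(M^{1-1/K})$.*

*Proof.* Say that $h$ *outranks* $h'$ if $f_h>f_{h'}$, or if $f_h=f_{h'}$ and $h<h'$. Put $[M]$ in a public uniformly random order and cut it into consecutive blocks of sizes $n=1,2,4,\dots$, the last possibly incomplete. The block of nominal size $n$ has $n-1$ predecessors.

The sensors maintain a *champion* $c$, the highest ranked index processed so far. If all processed scores vanish, there is no champion. An index $h$ *wins* if it outranks $c$ or, when there is no champion, if $f_h>0$. Winning is an event of the form in Lemma II.1, with $z_k=f_{k,h}/f_{k,c}$ in the first case and $z_k=f_{k,h}$ in the second.

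Consider the block of nominal size $n$ and condition on the history at its start. The observations are still independent, with known laws. For $h$ in the block put
$$
v_h=\max\{1/n,\;P(h\text{ wins}\mid\text{history})\},\qquad V=\sum_hv_h .
$$
A winner outranks all $n-1$ predecessors of the block. Since the order is independent of $x$, this has unconditional probability $1/n$ for each position in the block. Hence $EV\le2$.

Let $u_{k,h}$ be the variables of Lemma II.1(a) for the event that $h$ wins, under the conditional law. Define
$$
a_{k,h}=\frac{v_h^{1/K}}{\max(u_{k,h},v_h)}\le n\le M,
$$
and set $a_{k,h}=0$ outside the block. Apply Proposition II.1. Three facts control the outcome.

First, every winner belongs to $G$. Indeed, $\prod_ku_{k,h}\le v_h$ implies $\prod_k\max(u_{k,h},v_h)\le v_h$, which says that $\prod_ka_{k,h}\ge1$.

Second, $P(a_{k,h}\ge b)\le v_h^{1/K}/b$. So (1) holds conditionally, with
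$$
R=\sum_hv_h^{1/K}\le n^{1-1/K}V^{1/K}
$$
by Hölder's inequality.

Third, $h\in G$ implies $\prod_ku_{k,h}<2^Kv_h$. For independent uniform variables and $0<s\le1$,
$$
P\Big(\prod_ku_k\le s\Big)=s\sum_{i=0}^{K-1}\frac{\ln^i(1/s)}{i!}.
$$
As $v_h\ge1/M$, the conditional mean of $|G|$ is $O(L^{K-1}V)$.

The members of $G$ now challenge the current champion one at a time. Each challenge uses Lemma II.1(b), with fresh coins and the current conditional law, and has conditional expected cost $O(1)$. Afterwards the champion is correct for all processed indices.

Since $EV\le2$, the block has expected cost $O(n^{1-1/K}+L^{2K})$. There are at most $L$ blocks and their sizes grow geometrically, so the total is $O(M^{1-1/K})$. The output is the final champion. If there is none, all scores vanish and the output is 1. ∎

### B. Reduction to independent observations

Under the mixture $p$ the observations are dependent, and the true hypothesis may be impossible to identify. It is enough, however, to agree on a product density that dominates the law of the data. Define the product probability densities
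$$
q=\prod_kq_k,\qquad q_k=\sum_h\frac{\pi_h+1/M}{2}\,p_{k,h},\qquad r_h=\prod_k\frac{q_k+p_{k,h}}2 .
$$
Note that $p_{k,h}\le2Mq_k$, and that the $k$th marginal of $p$ is at most $2q_k$.

**Proposition III.2.** *Let $x\sim p$, let $0<\theta\le1$, and put $C_0=2^{2K+3}$. At expected cost $O(\theta^{1/K}M^{1-1/K}+L^{K+2})$, the sensors can agree on a label $g\in[M]\cup\{*\}$ such that, for every measurable set $A$ and every $h\in[M]$,*
$$
P(g=h,\;x\in A)\le C_0\pi_h\int_Ar_h,\qquad P(g=*,\;x\in A)\le\theta^{-1}\int_Aq. \tag{3}
$$

*Proof.* Almost surely every $q_k(x_k)$ is positive. Put
$$
\lambda_{k,h}=1+\frac{p_{k,h}(x_k)}{q_k(x_k)}\in[1,3M],\qquad \omega_h=\pi_h\prod_k\lambda_{k,h},\qquad W=\sum_h\omega_h .
$$
Then
$$
1\le W\le2^{KL},\qquad p\le Wq,\qquad \omega_hq=2^K\pi_hr_h,\qquad E\lambda_{k,h}\le3. \tag{4}
$$

The protocol runs through the stages $\sigma=2^{-KL}\theta,\,2^{-KL+1}\theta,\dots,\theta$. At each stage it draws fresh independent public uniform variables $\xi_h\in(0,1)$ and applies Proposition II.1 to
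$$
a_{k,h}=\lambda_{k,h}\,\min(1,\sigma\pi_h/\xi_h)^{1/K}.
$$
If the resulting set $G_\sigma$ is nonempty, the protocol stops with $g=\min G_\sigma$. If all the sets are empty, then $g=*$.

Fix $x$. Since $\prod_k\lambda_{k,h}\ge1$, (2) gives
$$
\{h:\xi_h\le\sigma\omega_h\}\subset G_\sigma\subset\{h:\xi_h<2^K\sigma\omega_h\}.
$$
Therefore $G_\sigma$ is empty with probability at most $e^{-\sigma W}$. It follows that stage $\sigma$ is reached with probability at most $2e^{-\sigma W/2}$. This also holds for the first stage, where $\sigma W\le1$. Because the coins are fresh at each stage,
$$
\sum_\sigma P(\sigma\text{ is reached},\;h\in G_\sigma\mid x)\le2^{K+1}\omega_h\sum_\sigma\sigma e^{-\sigma W/2}\le2^{K+3}\frac{\omega_h}W. \tag{5}
$$
The last step uses $\sigma e^{-\sigma W/2}\le2\int_{\sigma/2}^{\sigma}e^{-sW/2}\,ds$.

Hence $P(g=h\mid x)\le2^{K+3}\omega_h/W$, while $P(g=*\mid x)\le e^{-\theta W}\le1/(\theta W)$. Multiplying by $p\le Wq$ and using (4) proves (3).

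It remains to bound the cost. We have $E\xi_h^{-1/K}\le2$. By Markov's inequality, given $x$, condition (1) holds at stage $\sigma$ with
$$
R_\sigma=2\sigma^{1/K}\sum_{k,h}\lambda_{k,h}\pi_h^{1/K}.
$$
By (4) and the inequality $\sum_h\pi_h^{1/K}\le M^{1-1/K}$, we obtain $\sum_\sigma ER_\sigma=O(\theta^{1/K}M^{1-1/K})$. Summing (5) over $h$ shows that the sets produced have expected total size at most $2^{K+3}$. There are $KL+1$ stages, so the remaining terms in Proposition II.1 contribute $O(L^{K+2})$. ∎

### C. Conditionally independent observations

**Theorem III.1.** *Fix $K\ge2$. For every conditionally independent model with $M$ hypotheses and every family of $M$ product scores, there is a deterministic protocol that outputs $d(x)$ with probability one at expected cost $O(M^{1-1/K})$. In particular, the MAP error probability is attained exactly at this cost.*

*Conversely, for every $M$ there is a model in which every protocol with zero excess error has expected cost $\Omega(M^{1-1/K})$.*

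*Proof.* Run Proposition III.2 with $\theta=1$. Then discard the history except for $g$, and run Proposition III.1 with fresh coins. Use the protocol designed for $r_g$ if $g\in[M]$, and the one designed for $q$ if $g=*$.

Each of these protocols is almost surely correct under its design law, so by (3) the output is almost surely correct. Also by (3), the second part has expected cost at most $(C_0+1)$ times the bound of Proposition III.1. By Fubini's theorem, almost every value of the coins gives an almost surely correct protocol. We fix one such value whose expected cost is at most the average.

For the converse, take a model attaining the lower bound of Theorem IV.2 at $\delta=1/4$. That bound is proved independently in Appendix B. If a protocol has zero excess error and expected cost $\beta$, then stopping it after $\lfloor4\beta\rfloor$ bits gives excess error at most $1/4$. Hence $4\beta=\Omega(M^{1-1/K})$. ∎

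**Remarks.**

2) The theorem needs no smoothness, margin or tail assumption. It applies even when the posterior is nearly uniform and its maximizer depends on arbitrarily fine digits of the likelihoods.

3) Each $x_k$ may be a block of samples. The centralized error probability is then attained at every sample size, at an expected cost that stays bounded as the sample size grows. This is compatible with [3], whose asymptotic result concerns sample-by-sample processing with a fixed message alphabet.

## IV. The fixed length test

Let $B_K(M,\delta)$ be the least integer $B$ such that every conditionally independent model with $K$ sensors and $M$ hypotheses has a protocol with excess error at most $\delta$ whose cost never exceeds $B$. Let $B^{\rm YX}(M,\delta)$ be the corresponding quantity for two sensors when only the peripheral sensor Y transmits. Throughout this section $t=\log(1/\delta)$.

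### A. One-way tandem fusion (YX process)

Here $x$ and $y$ denote the observations of X and Y, and $E_\otimes$ is expectation under the product of their marginal laws.

**Theorem IV.1.** *For $M\ge2$ and $0<\delta\le1/32$, we have $B^{\rm YX}(M,\delta)=\Theta(Mt)$.*

*Proof.* Let $\alpha_h=P(H=h\mid x)$ and $\Lambda_h=p_h(y)/p(y)$. Any decision rule satisfies $P(w=H)=E_\otimes[\alpha_w\Lambda_w]$. Put $\varepsilon=\delta/2$ and $n_h=\lfloor\Lambda_h/\varepsilon\rfloor$. Since $\alpha_h\le1$, the rule that maximizes $\alpha_hn_h$ has excess error at most $\varepsilon$.

As $E\Lambda_h\le1$, we have $\sum_hn_h\le M/\varepsilon^2$ except with probability at most $\varepsilon$. At most $\big(e(1+\varepsilon^{-2})\big)^M$ nonnegative integer vectors satisfy this inequality. Sensor Y sends its vector when it is one of these, and an arbitrary one otherwise. This proves the upper bound.

For the lower bound let $m=\lfloor M/2\rfloor$, and take $2m$ equally likely hypotheses $(i,b)\in[m]\times\{0,1\}$. Under $(i,b)$ the following variables are independent.

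- Y observes $y\in[0,1]^m$. The coordinate $y_i$ has density $2y_i$ if $b=1$ and $2(1-y_i)$ if $b=0$. The other coordinates are uniform.
- X observes $i$ and a number $s\in[0,1]$, whose density is $2(1-s)$ if $b=1$ and $2s$ if $b=0$.

The joint densities of $(b=1,i,s,y)$ and $(b=0,i,s,y)$ differ by $(2/m)(y_i-s)$. We may fix the coins. Let $v$ be the message of Y and let $\hat y=E[y\mid v]$, noting that $y$ is marginally uniform.

The best rule at X decides $b=1$ when $s<\hat y_i$, whereas the MAP rule does so when $s<y_i$. Integrating over $s$ shows that the excess error is
$$
\frac1m\sum_i\big(Ey_i^2-E\hat y_i^2\big)=\frac1mE\|y-\hat y\|^2. \tag{6}
$$
The vector $y$ has differential entropy zero. If (6) is at most $\delta$, the Gaussian maximum entropy bound [16] gives
$$
B\ge I(y;v)\ge\frac m2\log\frac1{2\pi e\delta}.
$$
Since $\log(2\pi e)<4.1$ and $t\ge5$, this is $\Omega(Mt)$. ∎

The quantity (6) is positive for every countably valued message. Thus in this model one-way fusion cannot attain zero excess error at any finite expected cost.

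### B. Interactive fusion

**Theorem IV.2.** *Fix $K\ge2$. For all $M\ge2$ and $0<\delta\le1/4$,*
$$
B_K(M,\delta)=\Theta\big(M^{1-1/K}t^{1/K}+t\big).
$$
*The upper bound is attained by a protocol that agrees with the MAP decision with probability at least $1-\delta$.*

The proof uses the following strengthening of Proposition III.1.

**Lemma IV.1.** *If the observations are independent with known laws and $s\ge1$, there is a protocol whose cost is always $O(M^{1-1/K}s^{1/K}+s)$ and which outputs $d(x)$ with probability at least $1-2^{-s}$.*

*Proof.* Split $[M]$ into $m=\min(M,\lceil s\rceil)$ nonempty groups of nearly equal size. Find the best index in each group, and then the best of these by $m-1$ pairwise comparisons. This gives fewer than $2m$ tasks, each a maximization over at most $2M/m$ indices.

Attempt the current task by Proposition III.1, designed for the current conditional law. Abort the attempt if it needs more than $b=O((M/m)^{1-1/K})$ bits, where $b$ is at least twice the bound on its expected cost. After an abort the conditional law is still a product, so the task can be attempted again.

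Each attempt succeeds with conditional probability at least $1/2$. Allow $N=8(m+\lceil s\rceil)$ attempts in total. Since $2m\le N/4$, comparison with a binomial variable and Hoeffding's inequality show that some task is left unfinished with probability at most $e^{-N/8}\le2^{-s}$. The cost is at most $Nb=O(M^{1-1/K}s^{1/K}+s)$. ∎

*Proof of Theorem IV.2.* The lower bound is proved in Appendix B. For the upper bound there are two cases.

If $\delta\le M^{-1/4}$, apply Lemma IV.1 to the product density $q$, with $s=t+K\log(2M)=O(t)$. Since $p\le(2M)^Kq$, the failure probability under $p$ is at most $\delta$.

If $\delta>M^{-1/4}$, first run Proposition III.2 with $\theta=\delta^K$. Because $\delta M^{1-1/K}\ge M^{1/4}$, its expected cost is $O(\delta M^{1-1/K})$. By Markov's inequality we can cut it off after $O(M^{1-1/K})$ bits, with failure probability at most $\delta/2$. Then apply Lemma IV.1 with fresh coins to the product density selected by $g$, taking
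$$
s=t+1+\log(C_0+\theta^{-1})=O(t).
$$
By (3), this second part fails with probability at most $(C_0+\theta^{-1})2^{-s}=\delta/2$.

In both cases the cost is as stated. The excess error is at most the probability of disagreeing with the MAP decision. ∎

**Corollary IV.1.** *For two sensors and $2^{-M}\le\delta\le1/32$,*
$$
B_2(M,\delta)=\Theta\Big(\sqrt{B^{\rm YX}(M,\delta)}\Big).
$$

*Proof.* In this range $t\le\sqrt{Mt}$, so Theorems IV.1 and IV.2 give the claim. ∎

## V. Generalizations

### A. A guarantee under every hypothesis

Theorem III.1 averages the cost over the prior. Public coins remove the need for this average.

**Proposition V.1.** *For every conditionally independent model and every family of $M$ product scores, there is a single randomized protocol that, under each $H_h$, outputs $d(x)$ almost surely at expected cost $O(M^{1-1/K})$.*

*Proof.* Let $\beta$ be the bound in Theorem III.1. Consider the protocols that are almost surely correct and have finite expected cost under every hypothesis. Their vectors $c\in\mathbb R^M$ of expected costs form a convex set, since a public coin can choose between protocols.

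Given a probability vector $\eta$, apply Theorem III.1 with the same scores and the prior $(\eta_h+1/M)/2$. This gives a member of the set with $\eta\cdot c\le2\beta$. If the set missed $\{c:\max_hc_h<3\beta\}$, a separating hyperplane would give a probability vector $\eta$ with $\eta\cdot c\ge3\beta$ on the whole set, a contradiction. ∎

For $M=2$, take the scores $\gamma p_1$ and $p_2$, and randomize the tie-breaking order publicly. Then every centralized Neyman–Pearson likelihood ratio test can be carried out exactly, with $O(1)$ expected bits under each hypothesis.

### B. Fusion without a broadcast channel

Suppose that each peripheral sensor is linked only to the FC. The FC can relay every bit to the other sensors, which multiplies the cost by at most $K$. Conversely, a protocol on these links can be run over a broadcast channel. Theorems III.1 and IV.2 therefore hold unchanged for star networks.

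### C. A single round of interaction (XYX process)

The protocols above use many rounds. For two sensors and fixed $\delta$, the XYX process of [3], in which X sends one message and Y replies once, is already within a factor $O(\log M)$ of the worst-case optimum. A similar phenomenon for disjointness appears in [9].

**Proposition V.2.** *For every two-sensor conditionally independent model and $0<\delta\le1/4$, an XYX process of cost $O\big(\delta^{-1}\sqrt M\log(M/\delta)\big)$ has excess error at most $\delta$.*

*Proof.* Let $\varepsilon=\delta/2$ and $n=\lceil\sqrt M/\varepsilon\rceil$. Restrict the decision to indices with $\pi_h\ge\varepsilon/M$, which loses at most $\varepsilon$. With $\alpha_h=P(H=h\mid x)$ and $\beta_h=P(H=h\mid y)$, we have $P(w=H)=E_\otimes[\alpha_w\beta_w/\pi_w]$.

Sensor X names the $n$ allowed indices with the largest $\alpha_h$, or all of them if there are fewer. Sensor Y does the same for $\beta_h$. For both lists, Y also reports $\beta_h$ rounded down to a multiple of $\varepsilon^2/M$. Sensor X then maximizes $\alpha_h\beta_h/\pi_h$ over the two lists, using the rounded values.

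Rounding changes this quantity by at most $\varepsilon$. An allowed index on neither list has $\alpha_h,\beta_h\le1/n$, so its value is at most $\varepsilon$. The chosen value is therefore within $\varepsilon$ of the maximum over allowed indices. ∎

## VI. Conclusion

For a fixed number of sensors with conditionally independent observations, we have determined the worst-case order of the communication needed to attain the centralized error probability, exactly or within a prescribed excess $\delta\le1/4$. The protocols first agree on a product density that dominates the data, and then maximize the likelihood under that density by a randomized search. For two sensors and $2^{-M}\le\delta\le1/32$, the resulting cost is of the order of the square root of the one-way cost. We have not optimized the dependence on $K$, the number of rounds, or the local computation.

## Appendix A: Proof of Lemma II.2

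A sensor holding a set $S$ *sends a filter* as follows. It announces $|S|$. A fresh public uniformly random map sends $[M]$ into $2|S|$ cells, and the sensor marks the cells hit by $S$, using one bit per cell. The other sensors delete those of their elements that fall in unmarked cells, or all their elements if $S$ is empty.

A filter costs at most $L+2|S|$ bits. It never deletes a member of $S$, and it deletes any other element with probability at least $1/2$. In particular, filtering leaves $I$ unchanged. The protocol has three steps.

First, sensor $k_0$ sends $\ell$ filters, at cost at most $\ell(L+2|S_{k_0}|)$. Let $Z$ be the total number of elements outside $I$ that the sensors currently hold, counted with multiplicity. After this step, in terms of the original sets,
$$
EZ\le K|S_{k_0}|+2^{-\ell}\sum_k|S_k|. \tag{7}
$$

Second, there are $L$ rounds. In each round every sensor sends a filter for the set it held at the start of that round. A round costs at most $KL+2K|I|+2Z$. Every element outside $I$ is missing from some sensor's set, so each round at least halves $EZ$. This step therefore has expected cost at most $KL^2+2KL|I|$ plus four times the right side of (7). At its end $EZ\le KM2^{-L}\le K$.

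Third, all sensors list their remaining elements, at expected cost $O(L(1+|I|))$. This reveals $I$. Adding the three costs proves the lemma. ∎

## Appendix B: Proof of the lower bound in Theorem IV.2

For a given model we can fix the coins without increasing the excess error. It suffices to consider deterministic protocols of cost at most $B$. Let $\tau$ be the string of bits sent, followed by the decision $w$. The inputs that give any one value of $\tau$ form a product set.

### A. The term $M^{1-1/K}t^{1/K}$

Let $0<\rho\le1/2$. The observations are the rows of a $K\times M$ binary array. Under $H_h$, column $h$ is *full*, meaning all ones, and the other entries are independent Bernoulli$(\rho)$ variables. The prior is uniform. We claim that, for some $c_0>0$ depending only on $K$,
$$
B+L\le c_0\rho M\quad\Longrightarrow\quad\text{excess error}\ge\tfrac34(1-\rho^K)^M. \tag{8}
$$

Let $U$ be the event that exactly one column is full, so that $P(U)=(1-\rho^K)^{M-1}$. On $U$ the MAP decision is always right, and on the complement of $U$ no rule does better than it. The excess error is thus at least $P(U)P(w\ne H\mid U)$. It suffices to show that $P(w=H\mid U)\le1/4$.

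Let $\mu$ be the law of a Bernoulli$(\rho)$ column conditioned on not being full. Given $U$ and $H=h$, the other columns are independent with law $\mu$. Let $\nu$ be the law under which all columns $z_1,\dots,z_M$ are independent with law $\mu$.

Attach to each column a tag $\kappa_h=(j,i)$. Here $j$ is an independent uniformly chosen sensor, and $i$ is the number of ones before the first zero when the column is read cyclically from row $j$. Given the tag, the entries that were read are fixed and the others are independent Bernoulli$(\rho)$. Each tag $(j,0)$ has probability at least $1/(2K)$. Under $\nu$ the columns are independent given all the tags $\kappa$. Measuring information in nats, we get
$$
\sum_hI(z_h;\tau\mid\kappa)\le I(z_1,\dots,z_M;\tau\mid\kappa)\le B+L. \tag{9}
$$

Fix $h$ and the tags of the other columns. For $z\in\{0,1\}^K$, let $T_z$ be the law of $\tau$ when column $h$ equals $z$ and the other columns are drawn given their tags. The rows are then independent, so the rectangle property gives a factorization $T_z(\tau)=\prod_k\phi_k(\tau,z(k))$. Let $e_k$ be the $k$th unit vector and put $\Delta_{k,h}=\mathrm{TV}(T_{e_k},T_{\mathbf 0})$, where TV is total variation distance. On the support of $T_{\mathbf 0}$,
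$$
T_{\mathbf 1}/T_{\mathbf 0}=\prod_k\big(T_{e_k}/T_{\mathbf 0}\big).
$$
For nonnegative numbers, $(1-\prod_kb_k)_+\le\sum_k(1-b_k)_+$. Integrating this against $T_{\mathbf 0}$ yields
$$
\mathrm{TV}(T_{\mathbf 1},T_{\mathbf 0})\le\sum_k\Delta_{k,h}. \tag{10}
$$

For a given $k$, choose $j\ne k$ and condition further on $\kappa_h=(j,0)$. The columns $\mathbf 0$ and $e_k$ then each have probability at least $\rho2^{-K}$. If $\bar T$ is the conditional law of $\tau$, the conditional mutual information between $z_h$ and $\tau$ is at least
$$
\rho2^{-K}\big[D(T_{\mathbf 0}\|\bar T)+D(T_{e_k}\|\bar T)\big]\ge\rho2^{-K}\Delta_{k,h}^2,
$$
by Pinsker's inequality and the triangle inequality. Averaging over the tags, and using (9) and the Cauchy–Schwarz inequality, gives
$$
\frac1M\sum_hE\Delta_{k,h}\le\sqrt{\frac{K2^{K+1}(B+L)}{\rho M}}. \tag{11}
$$

Now $P(w=h\mid U,H=h)=E\,T_{\mathbf 1}(w=h)$, where the expectation is over the other tags. Also
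$$
E\,T_{\mathbf 0}(w=h)=\nu(w=h\mid z_h=\mathbf 0)\le2^K\nu(w=h).
$$
Since $H$ is uniform given $U$, (10) and (11) give
$$
P(w=H\mid U)\le\frac{2^K}M+K\sqrt{\frac{K2^{K+1}(B+L)}{\rho M}}.
$$
The hypothesis of (8) implies $1/M\le c_0$. The right side is therefore at most $1/4$ when $c_0$ is small enough, which proves (8).

Choose $\rho^K=\min\{2^{-K},\,t/(4M)\}$. Since $1-u\ge4^{-u}$ for $0\le u\le1/2$, the bound in (8) is at least $\frac34\sqrt\delta>\delta$. Hence
$$
B_K(M,\delta)\ge\frac{c_0}2M^{1-1/K}\min(t,M)^{1/K}-L. \tag{12}
$$

### B. The term $t$

Give two hypotheses prior $1/2$ each. Let sensors 1 and 2 observe $x,y\in[N]$, and let the other sensors observe constants. Under $H_1$, $x$ is uniform and $y$ has mass proportional to $y$. Under $H_2$ their laws are exchanged. The MAP rule chooses $H_1$ when $y>x$ and $H_2$ when $x>y$. Departing from it at any point with $x\ne y$ adds at least $1/(2N^3)$ to the error probability.

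Take $N=\lfloor(4\delta)^{-1/3}\rfloor\ge1$. A protocol with excess error at most $\delta$ must then agree with the MAP rule off the diagonal. Two points $(i,i)$ and $(j,j)$ with $i\ne j$ cannot give the same $\tau$, since $(i,j)$ and $(j,i)$ would then receive the same decision. We may assume $w\in\{1,2\}$, so $2^{B+1}\ge N$. Thus
$$
B_K(M,\delta)\ge t/3-3. \tag{13}
$$

Finally, $B_K(M,\delta)\ge1$, as is seen from a model in which only sensor 2 can distinguish two equally likely hypotheses, and does so perfectly. With (13) this gives $B_K=\Omega(t)$. With (12), and since $L=o(M^{1-1/K})$, it gives $B_K=\Omega\big(M^{1-1/K}\min(t,M)^{1/K}\big)$. For $t>M$ we have $M^{1-1/K}t^{1/K}\le t$. These bounds together prove the lower bound. ∎
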